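# Sharp Privacy Thresholds for Multi-Site Estimation with Private Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that pools treatment effect estimates from many hospitals should rely most on the accurate ones. When hospitals calibrate noise to smooth sensitivity, however, the accuracy of an estimate is itself confidential. We ask how large the privacy budget $\epsilon$ must be, relative to the smoothing parameter $\beta$, for the server to do as well as if all accuracies were public. For $J$ sites with symmetric unimodal sampling errors, the optimal worst-case loss is a constant factor when $\epsilon>2\beta$, of order $\sqrt{\log J}$ when $\epsilon=2\beta$, and of order $J^{\beta/\epsilon-1/2}$ when $\beta<\epsilon<2\beta$. One message per site attains these rates, and interaction cannot improve them. If the estimates are only known to be unbiased, the threshold moves to exactly $\epsilon=4\beta$.

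## 1 Introduction

Hospitals that cannot share patient records can still share differentially private (DP) estimates. Koga, Chaudhuri and Page [1] propose such a system for the average treatment effect. Each site releases a matching estimate with noise calibrated to its smooth sensitivity. It then spends further budget on a variance report, which includes a private estimate of the smooth sensitivity itself. Their server algorithm, MVAgg, uses the reports to decide which sites to average.

Privacy forces a poor site to look like an excellent one with some small probability. With many sites, some will. This suggests a question: **when can a server that learns the sites' quality only privately match a server that knows it?**

The answer depends on the ratio $A=\epsilon/\beta$. Sites want $A$ small, since increasing $\beta$ can reduce the smooth sensitivity exponentially. The experiments in [1] use approximate DP with $A\approx80$. We call the worst-case ratio between the errors of the two servers the *regret*, and prove the following under pure DP.

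| Sampling errors | Budget | Optimal regret with $J$ sites |
|---|---|---|
| Symmetric unimodal | $A>2$ | $\Theta(1)$ |
| | $A=2$ | $\Theta(\sqrt{\log J})$ |
| | $1<A<2$ | $\Theta(J^{1/A-1/2})$ |
| | $A<1$ | $\infty$ |
| Mean zero | $A>4$ | $\Theta(1)$ |
| | $A<4$ | $\Omega(J^{(4-A)/16})$ |

There are three difficulties. First, the obvious design is wasteful. Splitting the budget between an estimate and a report, and then weighting by the reports, has polynomial regret for $A<3$. We instead release location and scale jointly, and the server weighs each claim of accuracy against the location it points to.

Second, for $A\le2$ false claims are too common to filter. Our remedy is for most sites to add *more* noise than privacy requires, which scatters the false claims.

Third, discounting outlying estimates creates bias when errors are skewed. For this case we give a two-round protocol whose second-round messages are exactly unbiased.

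### 1.1 Related Work

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [2], with further noise distributions in [3]. The closest mechanism to ours is that of Hladík and Tětek [4], which releases one number under pure DP for every $\beta<\epsilon$. Ours releases the scale as well, over the same range. We use their technique of integrating the privacy loss along a path. Our density resembles the distance-based mechanisms of metric privacy [5]. Releasing magnitude and direction separately, as our second round does, appears in [6].

Private estimates have been combined using data-independent weights [7] or public heterogeneous budgets [8]. Cummings et al. [9] allow a user's sample size to be private, but have a trusted curator. We know of no earlier bounds for weighting by confidential smooth sensitivities.

Without privacy, estimating a common mean under unknown variances goes back to Neyman and Scott [10]; recent work includes [11–14]. We take the symmetric unimodal model from [12]. Compton and Valiant [13] show that one two-dimensional Gaussian sample per source gives the known-variance rate, up to logarithms and the omission of the best source. Our votes adapt their idea of comparing counts on the two sides of a candidate mean, and $A$ plays a role like their dimension. In these works the observation law is given. Here it is designed, and a lower bound must cover every design. For this we use the additivity of Fisher information over the parties of an interactive protocol, as in [15].

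## 2 Preliminaries & Problem Setting

### 2.1 Differential Privacy & Smooth Sensitivity

An algorithm is $\epsilon$-DP if changing one record changes the probability of each event by a factor of at most $e^\epsilon$. A function $S$ is a $\beta$-smooth sensitivity bound for a statistic $t$ if, for all neighboring datasets,
$$|t(D)-t(D')|\le S(D),\qquad S(D)\le e^\beta S(D').$$
We call $\sigma=S/\beta$ the *scale* of a site and $(t,\sigma)$ its *state*.

**Definition 1.** States $(t,\sigma)$ and $(t',\sigma')$ are *adjacent* if
$$|t-t'|\le\beta\min(\sigma,\sigma')\quad\text{and}\quad|\ln(\sigma/\sigma')|\le\beta.$$
A randomized function of the state is *$\epsilon$-private* if its output densities at adjacent states are within a factor $e^\epsilon$.

Neighboring datasets have adjacent states, and every adjacent pair arises from some $(t,S)$. So this is the condition for a mechanism to be DP for every statistic and every smooth bound, as is customary in [2–4]. Adjacency is preserved if $\sigma$ is replaced by $\lambda\sigma$ with $\lambda\ge1$, or by $\max(\sigma,r_0)$ with $r_0$ public.

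### 2.2 Problem Setting

**Instances.** An instance consists of an effect $\tau\in[-1,1]$, scales $\sigma_1,\dots,\sigma_J>0$, and independent estimates $t_j$ with
$$\mathbb E t_j=\tau,\qquad \mathbb V[t_j]\le\sigma_j^2.$$
It is *symmetric* if each $t_j-\tau$ is symmetric and unimodal, for example Gaussian. Only site $j$ sees $(t_j,\sigma_j)$.

The matching estimator of [1] fits this model. Condition on covariates and treatments. Suppose that outcomes lie in $[0,1]$, the effect is constant, and every occupied stratum contains both arms. The estimator is then an unbiased signed sum $\sum_i\pm c_iY_i$, with $c_i\ge 0$ and $\sum_i c_i=2$. A smooth bound $S$ that does not depend on outcomes satisfies $S\ge\max_i c_i$, so the variance is at most $S/2$. Thus $\sigma=\max(S/\beta,\sqrt{S/2})$ is a valid scale.

**Protocols.** The transcript $\zeta$ of a protocol has density $\prod_jq_j(\zeta\mid t_j,\sigma_j)$ with respect to a fixed measure. Here $q_j$ is the product of the conditional densities of site $j$'s messages, so any finite number of adaptive rounds is allowed. The protocol is $\epsilon$-private if each $q_j(\zeta\mid\cdot)$ changes by a factor of at most $e^\epsilon$ between adjacent states.

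**Regret.** If the scales were public, Laplace noise and inverse-variance weighting would give error of order
$$\omega=\Big(\sum_j\sigma_j^{-2}\Big)^{-1/2}.$$
A protocol has regret at most $\rho$ on a class of instances if $\Pr[|\hat\tau-\tau|\le\rho\,\omega]\ge0.9$ on each of them.

**Notation.** We assume $\epsilon\le1$ and $J\ge2$. Positive constants $c,C$ depend only on $A$ and may change between lines. Put $a=\min(A,2)$, $\eta=1/250$, and
$$\phi(J)=\begin{cases}1&A>2,\\ \sqrt{\log_2J}&A=2,\\ J^{1/A-1/2}&1\le A<2.\end{cases}$$

## 3 Method

### 3.1 Per-Site Release Algorithm

For $\alpha>1$, let $(Z,R)$ have density
$$g_\alpha(z,r)\propto r^{\alpha-2}\big(1+\max(1,r+|z|)\big)^{-2\alpha},\qquad z\in\mathbb R,\ r>0.$$
The sum $R+|Z|$ has density proportional to $u^{\alpha-1}(1+\max(1,u))^{-2\alpha}$. Independently, $R/(R+|Z|)$ is $\mathrm{Beta}(\alpha-1,1)$. In particular, $\Pr[|Z|>K]=O(K^{-\alpha})$ and $\mathbb E\ln^2R<\infty$.

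**Lemma 1.** *Releasing $(y,r)=(t+\sigma Z,\sigma R)$ is $\alpha\beta$-private.*

*Proof.* Join two adjacent states by a unit-time path on which $t$ and $\ln\sigma$ are linear. Along it, $|\dot t|,|\dot\sigma|\le\beta\sigma$. Let $u=r+|y-t|$. Up to a term that does not depend on the state, the log-density is
$$F=\alpha\ln\sigma-2\alpha\ln(\sigma+\max(\sigma,u)).$$
Where $u\le\sigma$, we have $|\dot F|=\alpha|\dot\sigma|/\sigma\le\alpha\beta$. Where $u>\sigma$,
$$|\dot F|=\alpha\left|\frac{\dot\sigma}{\sigma}\cdot\frac{u-\sigma}{u+\sigma}-\frac{2\dot u}{u+\sigma}\right|\le\alpha\beta\,\frac{(u-\sigma)+2\sigma}{u+\sigma}=\alpha\beta.$$
Integrating along the path proves the claim. ∎

Let $\Lambda$ be the smallest power of two that is at least $\phi(J)$. On the *levels* $\lambda\in\{1,2,4,\dots,\Lambda\}$, define
$$p_\lambda=(1-2\eta)\mathbf 1\{\lambda=\Lambda\}+\eta\mathbf 1\{\lambda=1\}+\eta\frac{\lambda^{a/2}}{\sum_{\lambda'}\lambda'^{\,a/2}}.$$
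Note that $p_\lambda\ge c(\lambda/\Lambda)^{a/2}$.

> **Algorithm 1: JointRelease at site**
> 1. Draw $\lambda\sim p$ and $(Z,R)\sim g_A$ independently.
> 2. Send $\lambda$, $y=t+\lambda\sigma Z$ and $r=\lambda\sigma R$.

This is $\epsilon$-private by Lemma 1. For $A>2$ the only level is $\lambda=1$.

### 3.2 Aggregation Algorithm on Server

The server repeatedly asks whether $\tau$ lies to the right of a point $x$, at resolution $h$. Write $u=\max(|y-x|,r)$, and let $M$ be the constant of Lemma 4 in Appendix A. A message casts the vote $W=\operatorname{sgn}(y-x)(w_1+w_2+w_3)$, where
$$\begin{aligned}
w_1&=\mathbf 1\{\lambda=1,\ u\le Mh\sqrt J\}\ \Lambda^{-a}\big(h/(h+u)\big)^{a-1},\\
w_2&=\mathbf 1\{u\le Mh\}\ (\lambda/\Lambda)^a/p_\lambda,\\
w_3&=\mathbf 1\{\lambda=\Lambda,\ u\le Mh\}\ \max(0,\ln(h/r)).
\end{aligned}$$
The first weight collects weak evidence from sites with scale above $h$. The second uses sites with scale below $h$. The third lets one excellent site prevail at all coarse resolutions. Let $T(x,h)$ be the sum of the $J$ votes.

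> **Algorithm 2: VoteAgg at server**
> 1. Set $x_0=0$.
> 2. For $k=1,2,\dots$, let $h_k=2^{-k-1}$. Let $x_k$ be the largest point $x\in\{x_{k-1}+ih_k:i=-5,\dots,5\}$ with $T(x,h_k)>0$. If there is none, set $x_k=x_{k-1}$.
> 3. Return $\hat\tau=\lim_kx_k$.

Stopping after step $k$ changes the output by at most $5h_k$.

**Theorem 1.** *Let $A>1$. On every symmetric instance, with probability at least $0.9$, Algorithms 1 and 2 give*
$$|\hat\tau-\tau|\le C\phi(J)\Big(\sum_j\sigma_j^{-a}\Big)^{-1/a}\le C\phi(J)\,\omega.$$

The proof is in Appendix A.

### 3.3 Estimates That Are Only Unbiased

Without symmetry the votes may be biased. We therefore find a pilot estimate first, and then collect unbiased messages centered at it.

Let $A>4$ and $\gamma=\min(1,(A-4)/3)$. We use two multiplicative noises:

- $\ln U$ has density proportional to $e^{(4+\gamma)v}$ for $v<0$ and $e^{-v}$ for $v\ge0$.
- $\ln V$ has density proportional to $e^{\gamma v}$ for $v<0$ and $e^{-3v}$ for $v\ge0$.

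Thus $\mathbb EU^{-4}$ and $\mathbb EV^2$ are finite. All noise draws below are independent.

> **Algorithm 3: PilotAgg**
> 1. Assign each site to round two with probability $\eta$, and otherwise to round one. If round one is empty, return $0$.
> 2. Each first-round site sends the release of Lemma 1 with $\alpha=3/2$. It also sends a bid $\kappa$ with $\Pr[\kappa>v]=1/(1+(v/\sigma)^{5/2})$.
> 3. The server broadcasts the release $(y_0,r_0)$ of the lowest bidder.
> 4. Each second-round site computes
> $$s=\max(\sigma,r_0),\qquad m=\max(3s/\gamma,|t-y_0|),\qquad \xi=\frac{t-y_0}{m}+\mathrm{Lap}(2/\gamma).$$
> It sends $r=sU$ and $y=y_0+mV\xi/\mathbb EV$.
> 5. Return the average of $y_0$ and the second-round $y_j$, with weights proportional to $r_0^{-2}$ and $r_j^{-2}$.

Composition would charge more than $7\beta$ for step 4. The noises $U$ and $V$ are steep in opposite directions, so their costs do not add.

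**Lemma 2.** *Algorithm 3 is $\epsilon$-private.*

*Proof.* The log-bid is $\ln\sigma$ plus logistic noise whose log-density is $\frac52$-Lipschitz. Round one therefore costs $\frac32\beta+\frac52\beta\le\epsilon$.

A second-round message is a function of $(\ln(sU),\ln(mV),\xi)$. The log-density of the first coordinate has derivative in $[-4-\gamma,1]$ with respect to $\ln s$. That of the second has derivative in $[-\gamma,3]$ with respect to $\ln m$. Follow the path of Lemma 1.

- Where $m=3s/\gamma$, the quantities $\ln s$ and $\ln m$ move together. The sum of the two log-densities changes at rate at most $(4+2\gamma)\beta$.
- Elsewhere $|\dot m|/m\le\gamma\beta/3$, which gives the same bound.

Finally, $(t-y_0)/m$ moves at speed at most $2\beta$, so $\xi$ costs $\gamma\beta$. The total is $(4+3\gamma)\beta\le\epsilon$. ∎

**Theorem 2.** *For $A>4$, Algorithm 3 has regret at most $C$ on all instances.*

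The proof is in Appendix B. The algorithms use $\epsilon$ and $\beta$ only through $A$. Both theorems therefore extend to site-specific parameters with $\epsilon_j/\beta_j\ge A$.

## 4 Lower Bounds

### 4.1 Results

**Theorem 3.** *The following hold for every $\epsilon$-private protocol, interactive or not.*

1. *If $A<1$, its regret on Gaussian instances is infinite.*
2. *If $A\ge1$, its regret on Gaussian instances is at least $c\,\phi(J)$.*
3. *If $A<4$, its regret on the class of all instances is at least $cJ^{(4-A)/16}$.*

The proof is in Appendix C. With Theorems 1 and 2, it gives the table in Section 1. Its main tool is the following.

**Lemma 3.** *Let the states be drawn independently from $\mu_v$, where $0\le v\le v_1$, and put $Q_j(\zeta;v)=\int q_j(\zeta\mid\cdot)\,d\mu_v$. Suppose the scores $\ell_j=\partial_v\ln Q_j$ are uniformly bounded and continuous in $v$. Then:*

- *$\mathbb E_v[q_j(\zeta\mid t,\sigma)/Q_j]=1$ for every fixed state $(t,\sigma)$.*
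- *If $\mathbb E_v\ell_j^2\le I$ for all $j$ and $v$, the transcript laws at $0$ and $v_1$ are within $v_1\sqrt{JI}$ in total variation.*

*Proof.* By privacy, a factor that vanishes at one state vanishes at all states, and we discard such transcripts. The product $q_j(\zeta\mid t,\sigma)\prod_{i\ne j}Q_i$ is a probability density, which gives the first claim.

Similarly, $\prod_jQ_j$ integrates to one even if each site has its own parameter. Differentiating in the parameters of sites $i\ne j$ gives $\mathbb E_v\ell_i\ell_j=0$. The $v$-derivative of the transcript density thus has $L_1$ norm $\mathbb E_v|\sum_j\ell_j|\le\sqrt{JI}$. Now integrate over $v$. ∎

We also consider a pure-DP abstraction of the design in [1].

**Proposition 1.** *Let $A>1$. Suppose each site sends an $\epsilon_1$-private estimate $t_j+\sigma_jZ_j$, where the noise $Z_j$ has a fixed law. Suppose it independently sends an $(\epsilon-\epsilon_1)$-private report depending only on $\sigma_j$. If the server returns an average with weights determined by the reports, its regret on Gaussian instances is at least $cJ^{1/(A-1)-1/2}$.*

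*Proof.* The proof of Theorem 3(1) also applies to a single site, so $\epsilon_1\ge\beta$. Each report therefore has budget at most $(A-1)\beta$.

Let $w_j$ be the weights, and let $E_i$ be the event $\sum_{j\ne i}w_j^2<1/(4J)$. On $E_i$, the weight $w_i$ is the only one above $1/2$, so these events are disjoint. When all scales are $1$, some $E_i$ has probability at most $1/J$.

Lower $\sigma_i$ to $s=(2e/J)^{1/(A-1)}$, taking $J$ large. By group privacy, $\Pr[E_i]\le e\,s^{-(A-1)}/J=1/2$. Take $t_j\sim\mathcal N(\tau,\sigma_j^2)$. Outside $E_i$, given the reports, the noises and $t_i$, the output is Gaussian with variance at least $1/(4J)$. The error thus exceeds $0.3/\sqrt J$ with probability at least $1/4$, while $\omega\le s$. Bounded $J$ is covered by Theorem 3(2). ∎

### 4.2 Discussion

The two thresholds have different causes. A site of scale $1$ imitates a site of scale $s\ll1$ with probability at least of order $s^A$. Under symmetry, the server can ignore a claim of accuracy $s$ that lies far from the other evidence. An imitation then contributes about $1/s$ to the precision-weighted sum, and adds variance $s^{A-2}$. Without symmetry, a distant claim could be a real outlier that is needed for unbiasedness. It contributes about $1/s^2$, and adds variance $s^{A-4}$.

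The lower bounds concern mechanisms that see the data through $(t,\sigma)$ and are private for every statistic. A mechanism tailored to one estimator, such as matching, may do better. Our constants are not optimized, and we make no claim about practical sample sizes.

## 5 Conclusion and Future Work

A server can weight sites by confidential quality at constant cost once $\epsilon>2\beta$ for symmetric unimodal errors, and once $\epsilon>4\beta$ for general unbiased estimates. Neither threshold can be lowered.

For symmetric instances we have determined the order of the regret at every $A\ne1$. At $A=1$ we have only the lower bound $c\sqrt J$. For general instances, the exact rate for $1\le A\le4$ remains open, as does the need for a second round.

## Appendix A: Proof of Theorem 1

Fix a site and a level, and put $s=\lambda\sigma$. Let $f(v,r)$ be the density of $(y-\tau,r)$. A convolution of symmetric unimodal laws is symmetric unimodal [16], so $f(\cdot,r)$ is even and nonincreasing in $|v|$. The formula for $g_A$, with Chebyshev's inequality for $t$, gives
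$$f(v,r)\le Cr^{A-2}s^{-A},\qquad \Pr[|y-\tau|\ge Ks]\le C/K\quad(K\ge1),\tag{1}$$
and $f(v,r)\ge cs^{-2}$ for $|v|\le s$ and $s/2\le r\le s$. Integrating the first bound gives, for any $x$ and $H$,
$$\Pr[u\le H]\le C(H/s)^A.\tag{2}$$

In the next two lemmas, assume that $\Delta=\tau-x$ lies in $[h,9h]$.

**Lemma 4.** *For every weight $w\ge0$ of finite mean, $\mathbb E[\operatorname{sgn}(y-x)\,w(|y-x|,r)]\ge0$. There is also a constant $M\ge18$ such that, for all $H\ge M\max(s,h)$,*
$$\mathbb E[\operatorname{sgn}(y-x)\mathbf 1\{u\le H\}]\ge c\min(1,h/s).$$

*Proof.* The first expectation equals
$$\iint_{v,r>0}w(v,r)\,[f(v-\Delta,r)-f(v+\Delta,r)]\,dv\,dr,$$
and the bracket is nonnegative. For the indicator weight, this integral is
$$\Pr[|y-\tau|<\Delta,\ r\le H]-\Pr[|y-\tau-H|<\Delta,\ r\le H].$$
The first term is at least $c\min(1,h/s)$, by the lower bound on $f$. By unimodality, the second is at most $\Delta/(H-\Delta)\le(18/M)\min(1,h/s)$. Take $M$ large. ∎

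From now on, expectations include the draw of the level. Put $z=h/(\Lambda\sigma)$.

**Lemma 5.** *There is a constant $z_0>1$ such that $W'=W-\mathbf 1\{\lambda=\Lambda,\ z>z_0\}\ln z$ satisfies*
$$\mathbb EW'^2\le C\min(1,z^a),\qquad \mathbb EW'\ge c\min(1,z^a)\mathbf 1\{\sigma\le h\sqrt J\}-\tfrac14\mathbf 1\{z>z_0\}\ln z.$$

*Proof.* **Means from $w_1$ and $w_2$.** By Lemma 4, every weight contributes a nonnegative mean at every level, and decreasing a weight cannot increase its contribution.

If $h<\sigma\le h\sqrt J$, then at level $1$ we have $w_1\ge c\Lambda^{-a}(h/\sigma)^{a-1}\mathbf 1\{u\le M\sigma\}$. Since $p_1\ge\eta$, this contributes at least $c\Lambda^{-a}(h/\sigma)^a=cz^a$.

If $\sigma\le h$, take the largest level $\lambda\le h/\sigma$. At that level, $w_2$ contributes at least $c(\lambda/\Lambda)^a\ge c\min(1,z^a)$.

**Second moment of $w_1$.** Splitting $u/h$ into dyadic ranges and using (2),
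$$\mathbb Ew_1^2\le C\Lambda^{-2a}\sum_{1\le2^k\le2M\sqrt J}2^{-k(2a-2)}\min\big(1,(2^k\Lambda z)^A\big).$$
For $A\le2$, this is at most $C\Lambda^{-a}z^a\sum_k2^{k(2-a)}\le Cz^a$, by the choice of $\Lambda$. For $A>2$ we have $\Lambda=1$, and it is at most
$$Cz^2\sum_k\min\big((2^kz)^{-2},(2^kz)^{A-2}\big)\le Cz^2.$$
Also $w_1\le1$.

**Second moment of $w_2$.** By (2) and the lower bound on $p_\lambda$,
$$\mathbb Ew_2^2\le C\sum_\lambda(\lambda/\Lambda)^{3a/2}\min\big(1,(\Lambda z/\lambda)^a\big)\le C\min(1,z^a).$$

**The weight $w_3$.** Condition on $\lambda=\Lambda$, so that $h/s=z$. For $z>1$, put $D=\operatorname{sgn}(y-x)w_3-\ln z$. If $|y-\tau|<h$, then $0<y-x<Mh$, and hence $|D|\le|\ln R|$. The complementary event has probability at most $C/z$, and on it $|D|\le2\ln z+|\ln R|$.

Thus $\mathbb ED^2\le C_1$ uniformly in $z>1$. Choose $z_0>1$ with $\sqrt{C_1}\le\frac14\ln z_0$. This proves the lemma for $z>z_0$. For $z\le z_0$, the mean from $w_3$ is nonnegative, and (1) gives
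$$\mathbb Ew_3^2\le Chs^{-A}\int_0^hr^{A-2}\ln^2(h/r)\,dr\le Cz^A\le C\min(1,z^a).\qquad∎$$

**One test.** Order the sites by increasing scale. Let $\mathcal E$ be the event that, for every $k$, at least half of the first $k$ sites draw level $\Lambda$. Running averages of i.i.d. variables form a reverse martingale, so Doob's inequality gives $\Pr[\mathcal E^c]\le4\eta$. On $\mathcal E$, summation by parts gives, for all $h$ at once,
$$\sum_{j:z_j>z_0}\mathbf 1\{\lambda_j=\Lambda\}\ln z_j\ge\frac12\sum_{j:z_j>z_0}\ln z_j.$$

Define $G(h)=\sum_j\ln(1+z_j^a)$. Sites with $\sigma_j>h\sqrt J$ contribute at most $J^{1-a/2}\Lambda^{-a}\le1$ to this sum. By Lemma 5, on $\mathcal E$,
$$T(x,h)\ge\sum_j(W_j'-\mathbb EW_j')+c\,(G(h)-1).$$
The centered sum has variance at most $C\sum_j\min(1,z_j^a)\le C(G(h)-G(h/2))$. If $G(h)\ge2$, Chebyshev's inequality gives
$$\Pr[\mathcal E,\ T(x,h)\le0]\le C\,\frac{G(h)-G(h/2)}{G(h)^2}\le C\left(\frac1{G(h/2)}-\frac1{G(h)}\right).\tag{3}$$
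By symmetry, the same bound holds for $\Pr[\mathcal E,\ T(x,h)\ge0]$ when $x-\tau\in[h,9h]$.

**All tests.** Let $h_*=2K\Lambda(\sum_j\sigma_j^{-a})^{-1/a}$, where $K$ is a large constant. Then $G(h_*/2)\ge\ln(1+K^a)$. For each $k$, at most $18$ points of $h_k\mathbb Z$ satisfy $h_k\le|x-\tau|\le9h_k$.

Sum (3) over these points and over all $h_k\ge h_*$. The sum telescopes to at most $C/\ln(1+K^a)$. So for $K$ large, with probability at least $0.9$, all these tests have the sign of $\tau-x$.

On this event, suppose $|x_{k-1}-\tau|\le4h_k$ and $h_k\ge h_*$. The first condition holds for $k=1$. Every tested point lies in $h_k\mathbb Z$ and within $9h_k$ of $\tau$. The largest grid point not exceeding $\tau-h_k$ is tested and has $T>0$. Every tested point at or above $\tau+h_k$ has $T<0$. Hence $|x_k-\tau|\le2h_k=4h_{k+1}$.

At the last $k$ with $h_k\ge h_*$, this gives $|\hat\tau-\tau|\le7h_k\le14h_*$. If there is no such $k$, then $|\hat\tau-\tau|\le14h_1\le14h_*$. The second inequality in the theorem holds because $a\le2$. ∎

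## Appendix B: Proof of Theorem 2

**The split.** Give site $j$ the mass $\omega^2/\sigma_j^2$; these masses sum to one. We claim there is a number $\sigma_*$ such that, with probability at least $1-20\eta$:

- (i) The first-round sites with $\sigma_j\le\sigma_*$ have mass at least $\eta^2$.
- (ii) Either $\sigma_*\le\omega/\eta$, or the second-round sites with $\sigma_j\ge\sigma_*$ have mass at least $\eta/4$.

If some site has mass at least $\eta^2$, let $\sigma_*$ be its scale. Both statements hold whenever that site is in round one.

Otherwise, let $\sigma_*$ be a median of the scales under these masses. By Markov's inequality, round two has mass at most $1/4$ except with probability $4\eta$, which gives (i). The mass in (ii) has mean at least $\eta/2$ and variance at most $\eta^3$. So (ii) fails with probability at most $16\eta$.

**The pilot.** Fix such a split. Sum $\sigma_j^{-5/2}$ over first-round sites, calling the result $S_0$ for those with $\sigma_j\le\sigma_*$ and $S_1$ for those with $\sigma_j>K\sigma_*$. Then
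$$S_0\ge\eta^2\sigma_*^{-1/2}\omega^{-2},\qquad S_1\le(K\sigma_*)^{-1/2}\omega^{-2}.$$
All bids of the first set exceed $v$ with probability at most $1/(v^{5/2}S_0)$. Some bid of the second set is at most $v$ with probability at most $v^{5/2}S_1$. Take $v^{5/2}=2/(\eta S_0)$ and $K$ a large constant. The winner then has scale at most $K\sigma_*$, except with probability $\eta$.

The bids are independent of the releases. For each site, $(y_j-\tau)/\sigma_j$ and $\ln(r_j/\sigma_j)$ are bounded in probability, uniformly over instances. So, except with a further probability $\eta$,
$$r_0\le C\sigma_*,\qquad|y_0-\tau|\le Cr_0.$$
From here on, sums run over round two. By (ii),
$$P:=r_0^{-2}+\sum_js_j^{-2}\ge c\,\omega^{-2}.$$

**The average.** Condition on round one. Each second-round $y_j$ is independent of $r_j$ and has mean $\tau$. Moreover,
$$\mathbb E(y_j-\tau)^2\le C\big(s_j^2+(y_0-\tau)^2\big)\le Cs_j^2.$$
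The error is
$$\hat\tau-\tau=\frac{r_0^{-2}(y_0-\tau)+\sum_js_j^{-2}U_j^{-2}(y_j-\tau)}{r_0^{-2}+\sum_js_j^{-2}U_j^{-2}}.$$
Since $\mathbb EU^{-4}<\infty$, the numerator has second moment at most $CP$. Its absolute value is thus at most $C\sqrt P$, except with probability $\eta$.

Choose $c_0\le1$ with $\Pr[U^{-2}<c_0]\le\eta$. By Markov's inequality, except with probability $2\eta$, the sites with $U_j^{-2}\ge c_0$ carry at least half of $\sum_js_j^{-2}$. The denominator is then at least $c_0P/2$.

Hence $|\hat\tau-\tau|\le CP^{-1/2}\le C\omega$ with probability at least $1-25\eta=0.9$. ∎

## Appendix C: Proof of Theorem 3

We drop $j$ and $\zeta$ from the notation. For $\sigma\le\sigma'$, join two states by changing the scale and then the location, in adjacent steps. Since $\epsilon\le1$,
$$\left(\frac{q(t,\sigma)}{q(t',\sigma')}\right)^{\pm1}\le e^2(\sigma'/\sigma)^A\,e^{A|t-t'|/\sigma'}.\tag{4}$$
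Let $\bar q(\tau,\sigma)=\mathbb E\,q(\tau+\sigma N,\sigma)$, where $N\sim\mathcal N(0,1)$. Its derivative in $\tau$ is $\sigma^{-1}\mathbb E[Nq(\tau+\sigma N,\sigma)]$. By (4),
$$c\,q(\tau,\sigma)\le\bar q(\tau,\sigma)\le Cq(\tau,\sigma),\qquad|\partial_\tau\bar q(\tau,\sigma)|\le C\sigma^{-1}q(\tau,\sigma).\tag{5}$$

We use the following testing bound. Suppose two random instances have effects $0$ and $\theta$, and transcript laws within $1/2$ in total variation. Suppose each has $\omega\le\omega_0$ with probability at least $0.95$. Then
$$\text{regret}\ge\theta/(2\omega_0),\tag{6}$$
since otherwise comparing $\hat\tau$ with $\theta/2$ would err with probability at most $0.15$ under each.

Shifting $J$ unit Gaussians by $\theta$ changes their joint law by at most $\theta\sqrt J/2$. Taking all scales equal to $1$ and $\theta=1/\sqrt J$ shows that the regret is always at least $1/2$. This settles part 2 for $A>2$, and lets us assume that $J$ is large in parts 2 and 3.

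**Part 1.** Give one Gaussian site scale $s<1$ and the others scale $1$. Let $P_0$ be the transcript law when all states are $(0,1)$. By (4), $P_\tau(E)\le C^Js^{-A}P_0(E)$ for every event $E$ and every $\tau\in[-1,1]$.

Suppose the regret is at most $\rho<\infty$. Choose at least $1/(2\rho s)$ effects spaced $3\rho s$ apart. Since $\omega\le s$, each of the disjoint events $|\hat\tau-\tau|\le\rho s$ has $P_0$-probability at least $0.9\,C^{-J}s^A$. Hence $\rho\ge0.45\,C^{-J}s^{A-1}$, which diverges as $s\to0$.

**Part 2 for $1\le A<2$.** Fix $\tau$. Let each Gaussian site have scale $s<1$ with probability $v\le5/J$, and scale $1$ otherwise. The score in $v$ is
$$\ell=\frac{\bar q(\tau,s)-\bar q(\tau,1)}{Q}.$$
By (4) and (5), $|\ell|\le Cs^{-A}$. By Lemma 3, $\mathbb E|\ell|\le2$. So $\mathbb E\ell^2\le Cs^{-A}$.

Take $s^{-A}=c_1J$, with $c_1$ a small constant. By Lemma 3, the laws at $v=0$ and $v=5/J$ are within $0.1$. At $v=0$, the effects $0$ and $\theta=0.1/\sqrt J$ give laws within $0.05$. At $v=5/J$, they therefore give laws within $0.25$, and $\omega\le s$ with probability at least $1-e^{-5}$. Now (6) gives regret at least $cJ^{1/A-1/2}$.

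**Part 2 for $A=2$.** Let $L=\lfloor\frac14\log_2J\rfloor$. Give each Gaussian site scale $2^{-k}$ with probability proportional to $k4^{-k}$, for $1\le k\le L$. Then $\sigma_j^{-2}\le\sqrt J$ and $\mathbb E\sigma_j^{-2}\ge L^2$. By Chebyshev's inequality, $\omega^2\le2/(JL^2)$ with probability at least $0.95$.

We apply Lemma 3 with parameter $\tau$. Put
$$\psi_k=q(\tau,2^{-k}),\qquad b_k=\max_{k\le i\le L}4^{-i}\psi_i,\qquad d_k=b_k-b_{k+1}\ge0,$$
where $b_{L+1}=0$. By (4) with $A=2$, we have $4^{-k}\psi_k\le b_k\le e^24^{-k}\psi_k$. Using (5) and $b_k=\sum_{i\ge k}d_i$,
$$Q\ge c\sum_kkb_k\ge c\sum_ii^2d_i,\qquad|\partial_\tau Q|\le C\sum_kk2^kb_k\le C\sum_ii2^id_i.$$
The Cauchy–Schwarz inequality gives
$$(\partial_\tau Q)^2\le CQ\sum_i4^id_i\le CQ\sum_i\psi_i.$$
Thus $\mathbb E\ell^2\le C\sum_i\mathbb E[\psi_i/Q]=CL$. The score is bounded by $C2^L$, so Lemma 3 applies. The effects $0$ and $\theta=c/\sqrt{JL}$ give laws within $1/2$, and (6) gives regret at least $c\sqrt L$.

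**Part 3.** Set $\theta=c_1/\sqrt J$, $s=\sqrt\theta$ and $\pi=s^{A/2}$. Draw each site as follows:

- With probability $1-\pi$, it has scale $1$ and $t\sim\mathcal N(0,1)$.
- With probability $\pi$, it has scale $s$ and $t\sim\mathrm{Bernoulli}(v)$, where $0\le v\le\theta$.

The score in $v$ is $\ell=\pi(q(1,s)-q(0,s))/Q$. For large $J$ we have $Q\ge\bar q(0,1)/2$, so $|\ell|\le C\pi s^{-A}$. Also $\mathbb E|\ell|\le2\pi$. Hence $\mathbb E\ell^2\le C\pi^2s^{-A}=C$.

At $v=0$ this is a valid random instance with effect $0$. Raise $v$ to $\theta$, and then shift the Gaussian estimates by $\theta$. The result is a valid random instance with effect $\theta$, because the Bernoulli variance is at most $\theta=s^2$. The two changes move the transcript law by at most $C\theta\sqrt J$, which is below $1/2$ for small $c_1$.

Since $J\pi\to\infty$, at least $J\pi/2$ sites have scale $s$ with probability at least $0.95$. By (6), the regret is at least
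$$c\,\theta\sqrt{J\pi}/s\ \ge\ c\,s^{A/4-1}\ \ge\ c\,J^{(4-A)/16}.\qquad∎$$
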